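\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Two-term expansion of the linear quadratic value function: a least-norm proof on the whole time axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A\v{s}kovi\'c, Tr\'elat and Zidani obtained a two-term large-time expansion, with exponentially small remainder, for the value of a linear quadratic (LQ) problem with fixed endpoints. Their setting is an exactly controllable system in a Hilbert space, governed by a $C_0$ group, with bounded control operator and coercive weights. We give a short proof of their theorem under the same assumptions and with the same rate. Trajectories are extended to the whole time axis, and the formula for the least-norm solution of a linear equation is applied twice. No maximum principle, Riccati equation or turnpike estimate is used. The argument also gives the exact norm of the remainder.
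\end{abstract}

\section{Introduction and formulation of the problem}

\subsection{Setting}

Over a long time interval, the optimal cost of an LQ problem splits into a stationary part and one contribution from each endpoint. This is the main result of \cite{ATZ}, and the purpose of this note is to prove it by elementary Hilbert space geometry.

Let $X\neq\{0\}$ and $U$ be real Hilbert spaces, of finite or infinite dimension. Let $B\in L(U,X)$, and let $Q\in L(X)$ and $R\in L(U)$ be selfadjoint, positive and boundedly invertible. Write $\Vert y\Vert_Q^2=\langle Qy,y\rangle$ and $\Vert u\Vert_R^2=\langle Ru,u\rangle$. The control system is
\begin{equation}\label{syst}
\dot y(t)=Ay(t)+Bu(t),
\end{equation}
and the two assumptions of \cite[Theorem 1]{ATZ} are in force throughout.
\begin{itemize}
\item[$\bf(H_A)$] $A:D(A)\to X$ generates a $C_0$ group on $X$.
\item[$\bf(H)$] There is $T_0>0$ such that, whenever $T>T_0$, any state can be steered to any state in time $T$ by a control in $L^2([0,T],U)$.
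\end{itemize}
A \emph{trajectory} on an interval $I$ is a pair $(y,u)\in C(I,X)\times L^2_{\mathrm{loc}}(I,U)$ such that
\begin{equation}\label{mild}
y(t)=e^{(t-s)A}y(s)+\int_s^te^{(t-r)A}Bu(r)\,dr\qquad\text{for all } s\leq t \text{ in } I.
\end{equation}
Trajectories can be translated in time, restricted, and concatenated at a common state. Multiplying \eqref{mild} by $e^{(s-t)A}$ shows that $t\mapsto -t$ exchanges the trajectories of \eqref{syst} with those of $\dot y=-Ay-Bu$. We also recall the standard integrated form of \eqref{mild}: on $[0,T]$, one has $\int_0^Ty\,dt\in D(A)$ and
\begin{equation}\label{integrated}
y(T)-y(0)=A\int_0^Ty(t)\,dt+B\int_0^Tu(t)\,dt .
\end{equation}

Fix $y_d\in X$ and $u_d\in U$. For $T>T_0$, the \emph{value function} is
\begin{equation}\label{value}
V_T(y_0,y_1)=\inf\ \frac12\int_0^T\left(\Vert y(t)-y_d\Vert_Q^2+\Vert u(t)-u_d\Vert_R^2\right)dt ,
\end{equation}
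the infimum being over the trajectories with $y(0)=y_0$ and $y(T)=y_1$.

\subsection{Turnpike and static problem}

The \emph{turnpike} $(\bar y,\bar u)$ is the minimizer in
$$
\bar V=\min_{Ay+Bu=0}\ \frac12\left(\Vert y-y_d\Vert_Q^2+\Vert u-u_d\Vert_R^2\right).
$$
It is the projection of $(y_d,u_d)$, for the weighted norm, onto the kernel of the closed, densely defined operator $(y,u)\mapsto Ay+Bu$. This operator is onto $X$, by $\bf(H)$ and \eqref{integrated}. By the closed range theorem, its adjoint is injective and has for range the orthogonal complement of that kernel. Hence there is a unique multiplier $\bar\lambda\in D(A^*)$ with
\begin{equation}\label{KKT}
Q(\bar y-y_d)=A^*\bar\lambda,\qquad R(\bar u-u_d)=B^*\bar\lambda .
\end{equation}
It is known that optimal trajectories stay close to $(\bar y,\bar u)$ most of the time (see \cite{TZZ,TZ}), which explains the leading term $T\bar V$ below. We will not need this fact.

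\section{Two-term expansion of the value function. Main result}

\subsection{A preliminary comment}

The description of a long optimal trajectory by two infinite-horizon ones goes back to \cite{AK,WK}. The expansion of $V_T$ was obtained in \cite{ATZ22} in finite dimension and in \cite{ATZ} in Hilbert spaces; see \cite{EKPZ} for a free final state. The proof in \cite{ATZ} starts from the maximum principle. It diagonalizes the Hamiltonian operator by means of two solutions of the algebraic Riccati equation, expands the optimal state, costate and control, and integrates the cost term by term. Two other routes are available in finite dimension. The cut-and-paste argument of \cite{ATZnl} covers dissipative nonlinear problems, with a remainder $\mathrm{o}(1)$. The flatness argument of \cite{FLT} gives the exponential turnpike estimate through a Smith normal form.

Here we do not expand the optimal trajectory. We attach to it an optimal past and an optimal future. The problem then becomes that of finding a trajectory on $\R$ of least norm with prescribed states at times $0$ and $T$. Its value is given by the inverse of a $2\times2$ Gram operator, whose off-diagonal entries are exponentially small.

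The ingredients have their own history. Removing the linear part of the cost with $\bar\lambda$ is the usual ``rotation'' of the cost (see, e.g., \cite{DAR}). Optimal past and future costs are central in Willems \cite{Willems}, and control on the doubly infinite time axis is developed by Opmeer and Staffans \cite{OS} in connection with coprime factorizations. The view of LQ trajectories as a reproducing kernel Hilbert space is that of Aubin-Frankowski \cite{AF}. Our contribution is to observe that, on the whole axis, this view reduces the expansion to a comparison between one and two interpolation conditions.

\subsection{Forward and backward stabilization problems}\label{sec_stab}

In the variables $z=y-\bar y$ and $v=u-\bar u$, set $\ell(z,v)=\frac12\left(\Vert z\Vert_Q^2+\Vert v\Vert_R^2\right)$ and
\begin{align*}
S_f(y_0)&=\inf\Big\{\int_0^{+\infty}\ell(z,v)\,dt\ \Big|\ \dot z=Az+Bv,\ z(0)=y_0-\bar y\Big\},\\
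S_b(y_1)&=\inf\Big\{\int_0^{+\infty}\ell(z,v)\,dt\ \Big|\ \dot z=-Az-Bv,\ z(0)=y_1-\bar y\Big\},
\end{align*}
where $v\in L^2([0,+\infty),U)$. As we will see in Section \ref{sec_proof}, each problem has a unique minimizer, and the optimal states have the form
$$
z_f(t)=\Phi_t(y_0-\bar y),\qquad z_b(t)=\Psi_t(y_1-\bar y),\qquad \Phi_t,\Psi_t\in L(X).
$$
We call $\nu>0$ a \emph{decay rate} if there is $M>0$ such that
\begin{equation}\label{rate}
\Vert\Phi_t\Vert_{L(X)}\leq Me^{-\nu t}\quad\text{and}\quad\Vert\Psi_t\Vert_{L(X)}\leq Me^{-\nu t}\qquad\forall t\geq0 .
\end{equation}
The existence of decay rates is classical, and is proved again in Proposition \ref{prop_rate}. In \cite{ATZ}, the operators $\Phi_t$ and $\Psi_t$ are written $e^{tA_-}$ and $e^{-tA_+}$, and \eqref{rate} is the meaning given to $\nu$ in \cite[Section 3.3]{ATZ}.

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 1]{ATZ}}]\label{main_thm}
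Assume $\bf(H)$ and $\bf(H_A)$, and let $\nu$ be any decay rate. For all $y_0,y_1\in X$, as $T\to+\infty$,
\begin{equation}\label{expansion}
\begin{split}
V_T(y_0,y_1)=T\bar V&+S_f(y_0)-\langle\bar\lambda,y_0-\bar y\rangle\\
&+S_b(y_1)+\langle\bar\lambda,y_1-\bar y\rangle+\mathrm{O}(e^{-\nu T}).
\end{split}
\end{equation}
\end{theorem}

Two complements come with the proof. The first shows that decay rates exist, and that either inequality in \eqref{rate} implies the other, up to the value of $M$.

\begin{proposition}\label{prop_rate}
Under $\bf(H)$ and $\bf(H_A)$, the formula $\Vert a\Vert_S^2=S_f(\bar y+a)+S_b(\bar y+a)$ defines an equivalent Hilbert norm on $X$. For this norm, $(\Phi_t)_{t\geq0}$ and $(\Psi_t)_{t\geq0}$ are contraction semigroups, adjoint to each other. Their common operator norm $\rho_t$ satisfies $\rho_t<1$ for $t>T_0$, and decays exponentially.
\end{proposition}

The second shows that the rate cannot be improved. Let $r_T(a,b)$ denote the remainder in \eqref{expansion} when $y_0=\bar y+a$ and $y_1=\bar y+b$.

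\begin{proposition}\label{prop_sharp}
Under $\bf(H)$ and $\bf(H_A)$, for every $T>T_0$,
\begin{equation}\label{sharp}
\sup_{(a,b)\neq(0,0)}\frac{|r_T(a,b)|}{\Vert a\Vert_S^2+\Vert b\Vert_S^2}=\frac{\rho_T}{1-\rho_T}.
\end{equation}
Given $\nu>0$, the expansion \eqref{expansion} holds for all $y_0,y_1$ if and only if $\nu$ is a decay rate.
\end{proposition}

\section{Proof of Theorem \ref{main_thm} and of the two propositions}

\subsection{Preliminary}

The one tool is the textbook least-norm formula (see \cite[Chapter 6]{Luenberger}).

\begin{lemma}\label{lem}
Let $\Lambda:H\to Y$ be a bounded surjective operator between Hilbert spaces. Then $\Lambda\Lambda^*$ is boundedly invertible and, for every $x\in Y$,
$$
\min\{\Vert\xi\Vert^2\mid\Lambda\xi=x\}=\langle(\Lambda\Lambda^*)^{-1}x,x\rangle .
$$
The unique minimizer is $\Lambda^*(\Lambda\Lambda^*)^{-1}x$.
\end{lemma}

\begin{proof}
By the open mapping theorem, $\Lambda^*$ is bounded below, so $\Lambda\Lambda^*$ is coercive. The vector $\Lambda^*(\Lambda\Lambda^*)^{-1}x$ solves $\Lambda\xi=x$ and is orthogonal to $\ker\Lambda$. The result follows from the Pythagorean theorem.
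\end{proof}

We apply it in the space $\HH$ of all trajectories $\xi=(z,v)$ of \eqref{syst} on $\R$ such that
$$
\Vert\xi\Vert_\HH^2=\int_{\R}\ell(z(t),v(t))\,dt<+\infty .
$$
Taking norms in \eqref{mild} and averaging over $s\in[t-1,t]$ gives $\Vert z(t)\Vert_X\leq C\Vert\xi\Vert_\HH$, with $C$ independent of $t$ and $\xi$. Thus the evaluation maps
$$
E_t:\HH\to X,\qquad E_t\xi=z(t),
$$
are bounded. Moreover, a Cauchy sequence in $\HH$ converges in $L^2\times L^2$ and its states converge uniformly, so \eqref{mild} passes to the limit. Hence $\HH$ is a Hilbert space. Time translations are unitary on $\HH$, so the operator
$$
K=E_tE_t^*
$$
does not depend on $t$.

For $T>T_0$, the map $(E_0,E_T):\HH\to X\times X$ is onto. Indeed, given $a,b\in X$, use $\bf(H)$ to pass through the states $0,a,b,0$ at the times $-T,0,T,2T$, and extend by zero. In particular $E_0$ is onto, and so is every $E_t$.

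\subsection{Proof of Theorem \ref{main_thm}}\label{sec_proof}

Let $T>T_0$ and $x=(y_0-\bar y,\,y_1-\bar y)\in X\times X$.

\paragraph{Step 1: centering.}
Since $A\bar y+B\bar u=0$, the pair $(y,u)$ is a trajectory if and only if $(z,v)=(y-\bar y,u-\bar u)$ is one. By \eqref{KKT}, the running cost in \eqref{value} equals
$$
\bar V+\langle A^*\bar\lambda,z\rangle+\langle B^*\bar\lambda,v\rangle+\ell(z,v).
$$
By \eqref{integrated}, the two middle terms integrate to $\langle\bar\lambda,z(T)-z(0)\rangle$. Therefore
\begin{equation}\label{centered}
V_T(y_0,y_1)=T\bar V+\langle\bar\lambda,y_1-y_0\rangle+W_T ,
\end{equation}
where $W_T$ is the infimum of $\int_0^T\ell(z,v)\,dt$ over the trajectories with $(z(0),z(T))=x$.

\paragraph{Step 2: one prescribed state.}
Given $s\in\R$ and $a\in X$, minimize $\Vert\xi\Vert_\HH^2$ subject to $z(s)=a$. The parts of $\xi$ after and before time $s$ can be chosen independently. The first is a competitor in the forward problem and the second, read in reverse time, is a competitor in the backward problem. Lemma \ref{lem} with $\Lambda=E_s$ thus shows that both problems have a unique minimizer, and that
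\begin{equation}\label{one}
S_f(\bar y+a)+S_b(\bar y+a)=\langle K^{-1}a,a\rangle .
\end{equation}
These two minimizers are the two halves of $E_s^*K^{-1}a$. Evaluating at the times $s\pm t$, we get
\begin{equation}\label{kernel}
\Phi_t=E_{s+t}E_s^*K^{-1},\qquad \Psi_t=E_{s-t}E_s^*K^{-1}\qquad(t\geq0).
\end{equation}

\paragraph{Step 3: two prescribed states.}
Now minimize $\Vert\xi\Vert_\HH^2$ subject to $(z(0),z(T))=x$. The parts of $\xi$ on $(-\infty,0]$, $[0,T]$ and $[T,+\infty)$ can be chosen independently. Lemma \ref{lem} with $\Lambda=(E_0,E_T)$ gives
\begin{equation}\label{two}
S_b(y_0)+W_T+S_f(y_1)=\langle\Gamma_T^{-1}x,x\rangle ,
\end{equation}
where, by \eqref{kernel},
$$
\Gamma_T=\begin{pmatrix}E_0E_0^*&E_0E_T^*\\ E_TE_0^*&E_TE_T^*\end{pmatrix}
=\begin{pmatrix}K&\Psi_TK\\ \Phi_TK&K\end{pmatrix}.
$$
Set $\Gamma_\infty=\mathrm{diag}(K,K)$. By \eqref{one},
$$
S_f(y_0)+S_b(y_0)+S_f(y_1)+S_b(y_1)=\langle\Gamma_\infty^{-1}x,x\rangle .
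$$
Subtracting this from \eqref{two} yields the exact identity
\begin{equation}\label{exact}
W_T=S_f(y_0)+S_b(y_1)+\langle(\Gamma_T^{-1}-\Gamma_\infty^{-1})x,x\rangle .
\end{equation}
By \eqref{rate}, $\Gamma_T=\Gamma_\infty+\mathrm{O}(e^{-\nu T})$ in operator norm. Since $\Gamma_\infty$ is boundedly invertible, the Neumann series gives $\Gamma_T^{-1}=\Gamma_\infty^{-1}+\mathrm{O}(e^{-\nu T})$. Inserting \eqref{exact} into \eqref{centered} proves \eqref{expansion}. \qed

\subsection{Proof of Proposition \ref{prop_rate}}

The identities \eqref{centered}--\eqref{exact} were obtained without \eqref{rate}, so we may use them here. By \eqref{one}, $\Vert\cdot\Vert_S$ comes from the scalar product $\langle a,b\rangle_S=\langle K^{-1}a,b\rangle$, and is equivalent to the norm of $X$. By \eqref{kernel}, $\Psi_tK=E_0E_t^*=(\Phi_tK)^*$. This means that $\Psi_t$ is the adjoint of $\Phi_t$ for $\langle\cdot,\cdot\rangle_S$.

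The tail of an optimal trajectory is optimal, so uniqueness gives $\Phi_{t+s}=\Phi_t\Phi_s$, and likewise for $\Psi$. The trajectory $E_0^*K^{-1}a$ has norm $\Vert a\Vert_S$ and passes through $\Phi_ta$ at time $t$. By Step 2, $\Vert\Phi_ta\Vert_S\leq\Vert a\Vert_S$, that is, $\rho_t\leq1$.

For $T>T_0$, write
$$
\Gamma_T=(\id+D_T)\Gamma_\infty,\qquad D_T=\begin{pmatrix}0&\Psi_T\\ \Phi_T&0\end{pmatrix},
$$
and equip both factors of $X\times X$ with $\langle\cdot,\cdot\rangle_S$. Then $D_T$ is selfadjoint, has norm $\rho_T$, and is conjugate to $-D_T$ by $(a,b)\mapsto(a,-b)$. Its spectrum therefore lies in $[-\rho_T,\rho_T]$ and contains both endpoints. Since $\Gamma_T$ is boundedly invertible, $-1$ is not in this spectrum. Hence $\rho_T<1$.

Finally, fix $\tau>T_0$ and choose $\nu>0$ with $\rho_\tau\leq e^{-\nu\tau}$. The semigroup property gives $\rho_t\leq e^{-\nu\tau\lfloor t/\tau\rfloor}\leq e^{\nu\tau}e^{-\nu t}$ for every $t\geq0$. \qed

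\subsection{Proof of Proposition \ref{prop_sharp}}

By \eqref{centered} and \eqref{exact}, with $x=(a,b)$,
$$
r_T(a,b)=\big\langle\big((\id+D_T)^{-1}-\id\big)x,x\big\rangle_S .
$$
The supremum in \eqref{sharp} is thus the norm of the selfadjoint operator $(\id+D_T)^{-1}-\id$. This is the maximum of $|s|/(1+s)$ over the spectrum of $D_T$, which is attained at $s=-\rho_T$. This proves \eqref{sharp}.

Suppose that \eqref{expansion} holds for some $\nu>0$ and all $y_0,y_1$, and fix $\tau>T_0$. For each $(a,b)$, the quantity $e^{\nu T}r_T(a,b)$ is bounded for large $T$ by assumption. It is then bounded for all $T\geq\tau$, by \eqref{sharp} and $\rho_T\leq\rho_\tau<1$. By polarization and the uniform boundedness principle, the norms $e^{\nu T}\rho_T/(1-\rho_T)$ of these quadratic forms are bounded for $T\geq\tau$. Hence $\nu$ is a decay rate. The converse is Theorem \ref{main_thm}. \qed

\begin{remark}
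The optimal trajectory can be recovered afterwards. The minimizer in Step 3 is $(E_0,E_T)^*\Gamma_T^{-1}x$. By \eqref{kernel}, the optimal state in \eqref{value} is therefore
$$
y_T(t)=\bar y+\Phi_tp+\Psi_{T-t}q,\qquad (p,q)=(\id+D_T)^{-1}x .
$$
The exponential turnpike estimate for the state follows, for $T>T_0$ and $t\in[0,T]$:
$$
\Vert y_T(t)-\bar y\Vert_S\leq\frac{\rho_t+\rho_{T-t}}{1-\rho_T}\,\Vert x\Vert_S .
$$
The operator $\id+D_T$ is the one denoted $J_T$ in \cite{ATZ}, where it arises from the boundary conditions once the Hamiltonian system has been diagonalized. Recognizing it as a normalized Gram operator is what gives the value directly.
\end{remark}

\section{Conclusion}

Under $\bf(H)$ and $\bf(H_A)$, with bounded $B$ and coercive weights, the two-term expansion comes from subtracting the least-norm identities \eqref{one} and \eqref{two}. The same two minimizations give existence and uniqueness of the optimal trajectories, their exponential decay, and the exact norm of the remainder.

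\paragraph{Role of the assumptions}
Exact controllability serves only to make $(E_0,E_T)$ and $(y,u)\mapsto Ay+Bu$ surjective. The group property serves only to read the past of a trajectory as a solution of the backward system.

\paragraph{Free final state}
The additional result \cite[Theorem 2]{ATZ} concerns a free final state, for analytic semigroups and possibly unbounded control operators. It rests on different assumptions and is not treated here.

\end{document}
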